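# Short Proofs for Directional DR-Submodular Maximization on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Nakashima and Maehara on directional DR-submodular functions consists of three approximation guarantees: for a height constraint, for a knapsack constraint, and for non-monotone maximization. We give short proofs of all three, with the additive gap included and with slightly better bounds. The proofs share one observation: no step in an interval of the lattice gains much more than the best first step. In the knapsack problem, we apply it once to a Lagrangian, which eliminates the cost-weighted recurrence and raises the factor from $(1-1/e)/2$ to $1/3$. In the non-monotone problem, one Lipschitz inequality replaces the auxiliary lemmas and their case analysis.

## 1 Introduction

**Background and motivation.** Given a lattice $\mathcal L$, a feasible region $\mathcal F\subseteq\mathcal L$, and a function $f\colon\mathcal L\to\mathbb R$, consider the problem

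$$\text{maximize } f(X)\quad\text{subject to } X\in\mathcal F .$$

Principal component analysis is an instance, with $\mathcal L$ the lattice of subspaces of $\mathbb R^d$. To explain the success of greedy methods on such instances, Nakashima and Maehara [1] introduced *directional DR-submodularity* with an additive gap $\delta$. They proved that three classical algorithms keep their guarantees for this class (Theorems 13–15 in the arXiv version). Our question is how little argument these guarantees need.

**Existing approach.** The analysis in [1] treats the algorithms separately. The height proof writes an optimum as a join of join-irreducible elements and extracts an admissible subsequence. The knapsack proof repeats this with cost weights, compares densities at every iteration, and solves a recurrence with variable coefficients. The non-monotone proof uses three lemmas, with a case analysis and height computations.

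**Our approach.** We use only an upper bound on the gain of a step, and do not track which element produces the gain. For the height constraint, we apply the bound to $f$. For the knapsack constraint, we apply it to $f-\lambda c$ at one iterate. For the non-monotone problem, we apply such a bound from both ends of an interval.

**Our contributions.**

1. We prove the following lower bounds on the returned value, where $X^*$ is an optimum. That value is nonnegative, so each bound implies its counterpart in [1].

| Problem | Bound in [1] | Bound proved here |
|---|---|---|
| Height | $(1-e^{-\lfloor k/p\rfloor/k})(f(X^*)-k\delta)$ | $(1-e^{-1/p})(f(X^*)-(k-1)\delta)$ |
| Knapsack | $\frac{1-1/e}{2}(f(X^*)-\delta h(X^*))$ | $\frac13(f(X^*)-\delta h(X^*))$ |
| Non-monotone | $\frac13f(X^*)-\delta h(\mathcal L)$ | $\frac13(f(X^*)-\delta h(\mathcal L))$ |

2. We close a gap in the original knapsack proof. Its last step compares a marginal gain with the value of an atom, but omits the term $\delta$ and does not check that the atom is feasible.

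The change is largest for the knapsack theorem. For the height theorem, only the lattice argument is simplified, and the classical closing recurrence remains.

Appendix A contains the proofs, which use no result of [1]. Appendix B discusses the places where the pseudocode and definitions of [1] need interpretation.

**Related Work.** The recurrence in the height proof is due to Nemhauser, Wolsey, and Fisher [2]. The moving optimum and its accounting in the non-monotone proof are due to Buchbinder, Feldman, Naor, and Schwartz [3]. Gottschalk and Peis [4] extended both methods to distributive lattices. Our Lemma 3 is a lattice form of the standard marginal-gain inequality, and a variant occurs inside the height proof of [1]. Its case $g=\delta=0$ is the familiar fact that a local maximum dominates its supersets; see [5].

For set functions, the knapsack algorithm goes back to Wolsey [6] and Khuller, Moss, and Naor [7]. Baliga, Xie, and Byju [8] determine its exact ratio with computer assistance. Their short warm-up proof, like those of [6, 7], uses the exponential recurrence. The closest precedent for our argument is the streaming algorithm of Yu, Xu, and Cui [9], which builds on [10] and obtains $1/3$ from the density threshold $2f(X^*)/(3B)$. We use the same balance, but only in the analysis.

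Later work treats multiple knapsacks on distributive lattices [11] and supermatroids on modular lattices [12]. We know of no other proof of the three theorems in their original generality.

## 2 Preliminaries

Let $\mathcal L$ be a possibly infinite lattice with least element $\bot$. The *height* $h(X)$ is the greatest length of a chain from $\bot$ to $X$, and is understood to be finite for each $X$. We put $h(\mathcal L)=\sup_X h(X)$. We write $U\lessdot V$, and call the pair a *cover*, if $U<V$ with nothing strictly between them.

Let $\operatorname{adm}(X)$ be the set of minimal elements of $\{a:a\not\le X\}$. These are automatically join-irreducible, so they are exactly the *admissible* elements of [1]. The elements of $\operatorname{adm}(\bot)$ are the *atoms*. For $a\in\operatorname{adm}(X)$, we call $X\to X\vee a$ a *step*, with *gain*

$$f(a\mid X)=f(X\vee a)-f(X).$$

We need two elementary facts.

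**(L1)** If $Z\not\le X$, then some $a\in\operatorname{adm}(X)$ satisfies $a\le Z$. Indeed, take a minimal $a\le Z$ with $a\not\le X$. In particular, every cover is a step.

**(L2)** In a modular lattice, every step is a cover, and every cover raises the height by one. Joining both ends of a cover with a fixed element gives a cover or an equality, and so does meeting them with a fixed element. These are standard consequences of the isomorphism $[P\wedge Q,P]\cong[Q,P\vee Q]$; see [13].

## 3 Directional DR-submodular functions

The following definitions are from [1]. Throughout, $\delta\ge0$.

**Definition 1 (Downward DR-submodularity).** A function $f$ is *downward DR-submodular with gap $\delta$* if the following holds for all $X\le Y$ and $b\in\operatorname{adm}(Y)$. There is $b'\in\operatorname{adm}(Y)$ with $Y\vee b'=Y\vee b$ such that

$$f(b\mid Y)\le f(a\mid X)+\delta\qquad\text{for all } a\in\operatorname{adm}(X)\text{ with } a\le b'. \tag{3.1}$$

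By (L1), at least one such $a$ exists. We call it a *witness at $X$* for the step $Y\to Y\vee b$. It satisfies $a\le Y\vee b$.

**Definition 2 (Upward DR-submodularity).** A function $f$ is *upward DR-submodular with gap $\delta$* if, whenever $a\in\operatorname{adm}(X)$ and $X\vee a\le Y$,

$$f(a\mid X)\ge\max_{b\ge a}\ \min_{C\ge X:\ b\in\operatorname{adm}(C),\ C\vee b=Y}\bigl(f(Y)-f(C)\bigr)-\delta .$$

We use only the consequence that some step $C\to Y$ with $C\ge X$ satisfies

$$f(a\mid X)\ge f(Y)-f(C)-\delta. \tag{3.2}$$

Appendix B covers extrema that are unattained or have empty ranges. A function satisfying both definitions is *bidirectional DR-submodular*.

The following is our only lemma.

**Lemma 3.** Let $\varphi$ be downward DR-submodular with gap $\delta$, and let $X\le W$. Suppose that $\varphi(a\mid X)\le g$ for every $a\in\operatorname{adm}(X)$ with $a\le W$.

1. Every step inside $[X,W]$ raises $\varphi$ by at most $g+\delta$.
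2. If $g\ge0$ and $W=X\vee Z$, where $h(Z)\le k$ and $k\ge1$, then
$$\varphi(W)\le\varphi(X)+kg+(k-1)\delta .$$

## 4 Algorithms

In the two monotone problems, $f(\bot)=0$. As in [1], the guarantees concern runs in which the required maximizers exist and an output is returned. Ties are broken arbitrarily, and $X^*$ may be any feasible element.

### 4.1 Height constraint

Let $k,p$ be positive integers and $\mathcal F=\{X:h(X)\le k\}$. The height is *$p$-incremental* if each step raises it by at most $p$.

> **Algorithm 1.** Start at $X=\bot$. In each of $k$ rounds, take a feasible step of largest gain, if a feasible step exists. Return $X$.

**Theorem 4.** Suppose that $h$ is $p$-incremental, and that $f$ is monotone and downward DR-submodular with gap $\delta$. Then Algorithm 1 returns a value of at least

$$(1-e^{-1/p})\bigl(f(X^*)-(k-1)\delta\bigr).$$

On a modular lattice with $\delta=0$, this is a $(1-1/e)$-approximation. If each round attains only a fraction $\alpha\in(0,1]$ of the largest gain, the bound holds with $e^{-\alpha/p}$ in place of $e^{-1/p}$.

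### 4.2 Knapsack constraint

Let $\mathcal F=\{X:c(X)\le B\}$, where the cost $c\ge0$ is normalized by $c(\bot)=0$ and has the following properties.

- It is *modular*: $c(X)+c(Y)=c(X\vee Y)+c(X\wedge Y)$.
- It is *order-consistent*: $c(a\mid X)\le c(b\mid Y)$ whenever $a\in\operatorname{adm}(X)$, $b\in\operatorname{adm}(Y)$, and $a\le b$.

Each step costs at least as much as some atom, so $c$ is monotone. Also, a witness costs no more than its step: in Definition 1,

$$c(a\mid X)\le c(b'\mid Y)=c(b\mid Y). \tag{4.1}$$

The *density* of a step is $f(a\mid X)/c(a\mid X)$, taken to be $+\infty$ if the cost is zero.

> **Algorithm 2.** Start at $X=\bot$. While a feasible step exists, take one of largest density. Return the best among $X$ and the feasible atoms.

**Theorem 5.** Let $c$ be as above, and let $f$ be monotone and downward DR-submodular with gap $\delta$. Then Algorithm 2 returns a value of at least $\frac13\bigl(f(X^*)-\delta h(X^*)\bigr)$.

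### 4.3 Non-monotone unconstrained maximization

Let $\mathcal L$ be modular and of finite height, with greatest element $\top$, and let $\mathcal F=\mathcal L$.

> **Algorithm 3.** Start with $S=\bot$ and $T=\top$. While $S\ne T$, make a move that maximizes the new value of $f(S)+f(T)$. The allowed moves are $S\leftarrow S\vee a$ with $a\in\operatorname{adm}(S)$ and $a\le T$, and $T\leftarrow C$ with $S\le C\lessdot T$. Return $S$.

**Theorem 6.** Let $f\ge0$ be bidirectional DR-submodular with gap $\delta$. Then Algorithm 3 returns a value of at least $\frac13\bigl(f(X^*)-\delta h(\mathcal L)\bigr)$.

## 5 Conclusion

The three guarantees of [1] follow from comparing an arbitrary step of an interval with the best step at one of its ends. We have not tried to optimize the knapsack factor. It would be interesting to know whether the exact ratio for set functions [8] persists on general lattices.

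# Appendix

## A Proofs

**Proof of Lemma 3.** A step inside $[X,W]$ has a witness at $X$ that lies below $W$. This gives part 1.

For part 2, start at $Y=X$. While $Z\not\le Y$, use (L1) to take a step $Y\to Y\vee b$ with $b\le Z$. Each step strictly increases $Y\wedge Z$, so we reach $W$ within $h(Z)\le k$ steps. The first step gains at most $g$, and each later step gains at most $g+\delta$. ∎

**Proof of Theorem 4.** Let $X_i$ be the solution after round $i$, and put $D=f(X^*)-(k-1)\delta$. We may assume $D\ge0$. The exact algorithm is the case $\alpha=1$.

Atoms have height one. Hence any step in a round $i\le r:=\lceil k/p\rceil$ ends at height at most $1+(i-1)p\le k$, and is feasible. Lemma 3 therefore applies at $X_{i-1}$ with $Z=X^*$ and $g=(f(X_i)-f(X_{i-1}))/\alpha$. By monotonicity, it gives $D\le f(X_{i-1})+kg$, that is,

$$D-f(X_i)\le(1-\alpha/k)\bigl(D-f(X_{i-1})\bigr).$$

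Thus $D-f(X_r)\le(1-\alpha/k)^rD\le e^{-\alpha/p}D$. Later rounds do not decrease $f$. ∎

**Proof of Theorem 5.** Let $v\ge0$ be the returned value. We may assume $X^*\ne\bot$. Put

$$\lambda=(2v+\delta)/B,\qquad \varphi=f-\lambda c,$$

with $\lambda=0$ if $B=0$. By (3.1) and (4.1), $\varphi$ is downward DR-submodular with gap $\delta$.

First, for every iterate $X$ and every $a\in\operatorname{adm}(X)$,

$$c(a\mid X)\le B<c(X\vee a)\quad\Longrightarrow\quad\varphi(X\vee a)\le0. \tag{A.1}$$

Indeed, the premise forces $B>0$, and by (4.1) a witness $s$ at $\bot$ for this step is a feasible atom. Hence $f(X\vee a)\le f(X)+f(s)+\delta\le2v+\delta=\lambda B$.

Now let $X$ be the first iterate from which no feasible step increases $\varphi$. It exists because the last iterate has no feasible step. At each earlier iterate, a feasible step had density above $\lambda$, so the chosen step did too. Therefore $\varphi(X)\ge\varphi(\bot)=0$.

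Put $W=X\vee X^*$. Modularity of $c$ gives $c(W)-c(X)\le c(X^*)\le B$, so every step from $X$ inside $[X,W]$ costs at most $B$. None of them increases $\varphi$: the feasible ones by the choice of $X$, and the others by (A.1). Lemma 3 with $g=0$ and $k=h(X^*)$ now gives

$$f(X^*)\le f(W)\le f(X)+\lambda B+(h(X^*)-1)\delta\le3v+\delta h(X^*).\qquad∎$$

**Proof of Theorem 6.** Fix an iteration, and let $g$ be the change it makes in $f(S)+f(T)$. Every cover $U\lessdot V$ in the interval $[S,T]$ before the move satisfies

$$|f(V)-f(U)|\le g+\delta. \tag{A.2}$$

The bound on $f(V)-f(U)$ is part 1 of Lemma 3. For the other sign, (3.2) and (L2) give $C$ with $U\le C\lessdot T$ and $f(U)-f(V)\le f(C)-f(T)+\delta\le g+\delta$. Since $[S,T]$ contains a cover, (A.2) also shows that $g+\delta\ge0$.

Carry along an element $Z\in[S,T]$, initially $X^*$. Join it with the new $S$ when $S$ moves, and meet it with the new $T$ when $T$ moves. By (L2), $Z$ stays fixed or crosses one cover of the old interval, so $f(Z)$ falls by at most $g+\delta$. Hence $f(S)+f(Z)+f(T)$ falls by at most $\delta$ per iteration.

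Each iteration lowers $h(T)-h(S)$ by one. After $h(\mathcal L)$ iterations we have $S=Z=T$, and so

$$3f(S)\ge f(\bot)+f(X^*)+f(\top)-\delta h(\mathcal L)\ge f(X^*)-\delta h(\mathcal L).\qquad∎$$

## B Conventions

This appendix checks that our conventions lose none of the strength of [1]. Appendix A does not depend on it.

**The knapsack loop.** The pseudocode in [1] picks the densest admissible element and adds it if it fits, but never discards a rejected element. With the usual discarding rule, the accepted steps are those of Algorithm 2, because an element that does not fit now cannot fit later.

Read literally, the loop stalls at its first rejection. Theorem 5 holds for this version too, provided the rejected step costs at most $B$. Only the existence of the iterate $X$ needs checking. If every iterate had a feasible step increasing $\varphi$, the last iterate would have $\varphi\ge0$. The rejected step, being densest, would then make $\varphi$ positive, contrary to (A.1).

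Without that proviso, the literal version has no constant ratio. Take an additive set function and $B=n$, with $n$ items of cost and value $1$, and one item of cost $n+1$ and value $2(n+1)$. The returned value is $1$, while the optimum is $n$.

**Normalization of the cost.** For a monotone cost, subtracting $c(\bot)$ from $c$ and $B$ changes nothing. Negative step costs, which the proof in [1] implicitly excludes, cannot be allowed. For example, let $c(\bot)=B=2$, and take additive items with (cost, value) pairs $(-1,0),(-1,0),(1,\varepsilon),(1,\varepsilon),(2,1)$. The algorithm returns at most $2\varepsilon$, while the value $1$ is feasible.

**The last double-greedy move.** The pseudocode in [1] requires $S<C$ when $T$ is lowered, which leaves an empty range in the last iteration. We allow $C=S$, as the proof there does.

**Unattained extrema.** Definition 1 is written in [1] with a maximum over $b'$ and a minimum over $a$. If the extrema in the two definitions are read as suprema and infima, apply our proofs with gap $\delta+\varepsilon$ and let $\varepsilon\to0$. The algorithms do not depend on the gap.

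**Empty ranges.** Like the proof in [1], inequality (3.2) presupposes that Definition 2 offers some pair $(b,C)$. A weaker reading imposes the definition only for those $b$ whose range of $C$ is nonempty. Even then, a bidirectional DR-submodular function on a modular lattice satisfies (3.2) with $2\delta$ in place of $\delta$.

To see this, choose $W\in[X,Y]$ of greatest height with $a\not\le W$. Then $a\in\operatorname{adm}(W)$. Put $V=W\vee a$, and apply Definition 2 with top element $V$ and $b=a$. The range contains $W$, so there is a step $W'\to W'\vee a=V$ with $W'\ge X$ and

$$f(a\mid X)\ge f(V)-f(W')-\delta .$$

Since $h(W')=h(W)$, every element of $[W',Y]$ other than $W'$ lies above $a$. Hence $V$ is the only element of this interval that covers $W'$. Take any $C$ with $W'\le C\lessdot Y$. A witness at $W'$ for the step $C\to Y$ must lead to $V$, so

$$f(V)-f(W')\ge f(Y)-f(C)-\delta .$$

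This proves the claim. Under the weaker reading, the proof of Theorem 6 thus gives $\frac13f(X^*)-\frac23\delta h(\mathcal L)$, which still implies the bound stated in [1].
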